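# The Exact Discount Threshold of Tabular Double DQN with Gradient Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient target tracking trains the target of Q-learning by gradient descent, and its tabular form is known to converge for every tracking weight $\beta>0$. This paper determines what remains of that guarantee under the Double DQN target, in which the online table selects the action and the target table evaluates it. Under i.i.d. sampling and Robbins–Monro step-sizes, asymmetric tracking converges on every finite problem if and only if the discount factor satisfies
$$\gamma\le \frac{1}{1+\beta^{\beta/(1-\beta)}}.$$
Above this threshold, we construct a problem with highly non-uniform sampling on which the algorithm oscillates forever and keeps a suboptimal action. This happens with high probability, from zero tables, when the sum of squared step-sizes is small. The formula is one case of a general law. For any finite family of tables coupled by smooth tracking losses with positive, bounded curvature, the threshold under adaptive sampling is $1/(1+\kappa)$, where $\kappa$ is computed from the dynamics of a single entry. Symmetric tracking, in contrast, converges at every discount factor.

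## 1 Introduction

Deep Q-networks (DQN) [2] bootstrap from a target network, which is usually copied or averaged [3] from the online network. Park, Lee and Lee [1] proposed to learn the target by gradient descent on its distance to the online predictions, with the aim of removing a sensitive hyperparameter. They introduced an asymmetric method (AGT2) and a symmetric one (SGT2). For both, they proved tabular convergence under i.i.d. sampling for every weight $\beta>0$. They also suggested informally that asymmetry may cause instability.

Their proofs rely on the monotonicity of the target $\max_a Q^B(s',a)$. Many value-based agents instead use the Double DQN target [4],
$$Q^B\big(s',\arg\max_a Q^A(s',a)\big),$$
which is not monotone. It agrees with the first target when $Q^A=Q^B$, so one might expect the difference to vanish with the step-size. A learned target, however, slows down together with the online table, and it moves only at the sampled entries. Its lag need not vanish.

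This paper finds exactly how much lag can be tolerated in the tabular case. We attach to each tracking scheme a number $\kappa\in[0,1]$, its *lag gain*, and prove the following.

1. **Adaptive sampling (Theorem 1).** If $\gamma(1+\kappa)<1$, all tables converge to $Q^*$. If $\gamma(1+\kappa)>1$, convergence fails on a deterministic six-state problem for suitable initial tables and a suitable update order. For quadratic losses, $\kappa$ is a total variation distance.
2. **I.i.d. sampling (Theorem 2).** Suppose that the losses are quadratic and that the targets only follow the online table. Then convergence holds on every problem if and only if $\gamma(1+\kappa)\le1$. In the worst case, independent sampling from a fixed distribution is no safer than an adversarial order. This is the main result.
3. **Symmetry (Proposition 2).** SGT2 with double targets converges for all $\beta$ and $\gamma$.

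For AGT2 we have $\kappa=\beta^{\beta/(1-\beta)}$. At $\gamma=0.99$, the weight $\beta=95$ is safe and $\beta=94$ is not. The target must therefore learn much faster than the online table, which reverses its usual role.

## 2 Related works

The closest work is [1], which builds on averaging Q-learning [7]. Periodic and soft targets have since been studied in tabular [8] and linear [9] settings. These analyses use the maximum target, and our counterexamples do not contradict them.

Double Q-learning [5] trains two tables symmetrically, and its error is analyzed in [10, 11]. Our Proposition 2 adapts the argument of [5] that the two tables merge. Double DQN lacks this symmetry, and the two methods are compared empirically in [13]. The rule that exchanges the selecting and evaluating networks is called inverse double Q-learning in [6]. Ramaswamy and Linder [12] show that Double DQN and DQN are asymptotically equivalent when the copy period is fixed and the step-size vanishes. In that regime the lag vanishes too.

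Williams and Baird [14] showed that asynchronous policy iteration can cycle under a chosen update order. Our six-state example borrows their idea of moving stale values around a ring. Our sufficiency proof combines the standard tools of asynchronous contraction [15] and ODE approximation [16]. To our knowledge, the threshold and its attainment under i.i.d. sampling have not appeared in the literature.

## 3 Preliminaries

### 3.1 Markov decision problem

We consider a finite Markov decision process (MDP) with transition law $P$, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. A transition may lead to a terminal state $\bot$, whose value is always zero. The optimal value functions are $Q^*$ and $V^*$. We call a state-action pair $i=(s,a)$ an *entry*. All vector norms are maximum norms.

### 3.2 Sampling models

At step $k$, an entry $i_k$ and a step-size $\alpha_k\ge0$ are chosen. A fresh next state $s_k'\sim P(\cdot\mid i_k)$ is then drawn, with reward $r_{k+1}$.

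In **adaptive sampling**, $i_k$ and $\alpha_k$ may depend on the whole past, provided that with probability one
$$\sum_k\alpha_k\mathbf 1\{i_k=i\}=\infty\ \text{ for every } i,\qquad \sum_k\alpha_k^2<\infty .$$
This includes $\varepsilon$-greedy trajectories that meet these conditions.

In **i.i.d. sampling**, the $i_k$ are independent draws from a fixed distribution with full support. The step-sizes are positive and deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. This is a special case of adaptive sampling.

## 4 Double DQN with gradient target tracking

A *tracking scheme* has tables $Q^1,\dots,Q^m$, among them a selector $Q^A$ and an evaluator $Q^B$. Define
$$v_k(s)=Q^B_k\big(s,\arg\max_aQ_k^A(s,a)\big),$$
where ties are broken by any rule that depends on the past. At step $k$, only the vector $q=(Q^j_k(i_k))_{j\le m}$ changes:
$$q\leftarrow q+\alpha_kF\big(q,\;r_{k+1}+\gamma v_k(s_k')\big),\qquad F^j(q,u)=c_j(u-q^j)+\sum_{l\ne j}\psi_{jl}(q^l-q^j).\tag{1}$$
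Thus table $j$ takes a gradient step on a squared temporal-difference (TD) loss of weight $c_j$, plus tracking losses with derivatives $\psi_{jl}$.

**Assumption 1.** The weights $c_j$ are nonnegative. Each $\psi_{jl}$ is either identically zero, or is $C^1$ with $\psi_{jl}(0)=0$ and a positive bounded derivative. In the second case we say that $j$ *tracks* $l$. From every table, a possibly empty chain of tracking relations leads to a table with positive TD weight.

We assume this throughout. A scheme is *quadratic* if $\psi_{jl}(z)=\beta_{jl}z$. A quadratic scheme is *passive* if $B\neq A$, $c_A=1$, all other $c_j$ vanish, and $A$ tracks no table. The basic passive scheme is **Double AGT2**:
$$
\begin{aligned}
Q^A_{k+1}(i_k)&=Q^A_k(i_k)+\alpha_k\{r_{k+1}+\gamma v_k(s_k')-Q^A_k(i_k)\},\\
Q^B_{k+1}(i_k)&=Q^B_k(i_k)+\alpha_k\beta\{Q^A_k(i_k)-Q^B_k(i_k)\}.
\end{aligned}
$$

The ODE model of a single entry with a measurable input $u$ is
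$$\dot q(t)=F(q(t),u(t)).\tag{2}$$

**Definition 1 (Lag gain).** Let $\kappa$ be the supremum of $(q^A(t)-q^B(t))/E$ over all $E>0$, all $t\ge0$, and all solutions of (2) with $q(0)=0$ and input in $[0,E]$.

For a quadratic scheme, consider the Markov chain on the tables that jumps from $j$ to $l$ at rate $\beta_{jl}$ and stops at rate $c_j$. Let $\tau_j$ be its stopping time when started at $j$. This is the age of the information held in table $j$.

**Proposition 1.**

(a) For a quadratic scheme, $\kappa$ is the total variation distance between the laws of $\tau_A$ and $\tau_B$.

(b) For Double AGT2, $\kappa=\beta^{\beta/(1-\beta)}$, read as $1/e$ at $\beta=1$.

(c) If the term $\beta z$ in Double AGT2 is replaced by a bounded $\psi(z)$ satisfying Assumption 1, then $\kappa=1$.

The proof is in Appendix A.

## 5 Convergence analysis for adaptive sampling

For an entry $i=(s,a)$, define its *gap* and its two *deficits* by
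$$g_i=V^*(s)-Q^*(i),\qquad x_i=Q^*(i)-Q^A(i),\qquad y_i=Q^*(i)-Q^B(i).$$
The *output* of state $s$ is $e_s=V^*(s)-v(s)$, with $e_\bot=0$. The *input* of entry $i$ is $u_i=\gamma\sum_{s'}P(s'\mid i)e_{s'}$, so its mean TD target is $Q^*(i)-u_i$. The double target can be written as
$$e_s=g_i+y_i\quad\text{for an entry } i \text{ of } s \text{ that minimizes } g_i+x_i.\tag{3}$$
Gaps are nonnegative, and every state has an entry of gap zero. Hence
$$\min_i y_i\le e_s\le\max_i x_i+\max_i(y_i-x_i).\tag{4}$$
Outputs of size $E$ can therefore produce new outputs of size at most $\gamma E+\kappa\gamma E$. The next theorem shows that this estimate is exact.

**Theorem 1.** Consider any tracking scheme.

(a) If $\gamma(1+\kappa)<1$, every table converges to $Q^*$ with probability one, for every finite MDP, all initial tables and any adaptive sampling.

(b) If $\gamma(1+\kappa)>1$, there are a deterministic MDP with six states and two actions, initial tables, and a number $\bar\alpha>0$ with the following property. For every sequence $0<\alpha_k\le\bar\alpha$ with $\sum\alpha_k=\infty$, some deterministic update order gives every entry infinite total step-size, yet $Q_k^A$ has no limit and its greedy policy is suboptimal at every step.

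By Proposition 1(a), exchanging the selector and the evaluator of a quadratic scheme leaves this threshold unchanged. By Proposition 1(c), smoothly clipping the tracking gradient lowers it to $1/2$. If $A=B$, then $\kappa=0$, and part (a) recovers the convergence theorem for AGT2 in [1].

The symmetric method has two TD targets, so we treat it separately. In **Double SGT2**, the update of $Q^A$ is
$$Q^A_{k+1}(i_k)=Q^A_k(i_k)+\alpha_k\{r_{k+1}+\gamma v_k(s_k')-Q_k^A(i_k)+\beta(Q^B_k(i_k)-Q^A_k(i_k))\}.$$
The table $Q^B$ is updated on the same sample with $A$ and $B$ exchanged, also inside $v_k$.

**Proposition 2.** For all $\beta>0$ and $\gamma<1$, both tables of Double SGT2 converge to $Q^*$ with probability one under adaptive sampling.

Both results are proved in Appendix B.

## 6 Convergence analysis for i.i.d. sampling

The order in Theorem 1(b) freezes an entry when its lag is nearly largest. Under i.i.d. sampling nothing can be frozen, and such a lag lasts only briefly. For passive schemes, the threshold is nevertheless the same.

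**Theorem 2.** Consider a passive scheme under i.i.d. sampling.

(a) If $\gamma(1+\kappa)\le1$, every table converges to $Q^*$ with probability one, for every finite MDP, sampling distribution and choice of initial tables.

(b) If $\gamma(1+\kappa)>1$, there are a finite MDP, a sampling distribution, initial tables, a state $s^\circ$ and a constant $C$ with the following property. With probability at least $1-C\sum_k\alpha_k^2$, the table $Q_k^A$ has no limit, and its greedy action at $s^\circ$ is suboptimal for all large $k$. For Double AGT2, the initial tables can be taken to be zero.

**Corollary 1.** Double AGT2 converges with probability one for all finite MDPs, initial tables and i.i.d. samplings if and only if
$$\gamma\le\gamma^*(\beta):=\frac1{1+\beta^{\beta/(1-\beta)}}.$$

For the weights used in the deep experiments of [1], the thresholds are as follows.

| $\beta$ | 0.01 | 0.1 | 1 | 10 | 50 | 100 |
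|---|---|---|---|---|---|---|
| $\gamma^*(\beta)$ | 0.512 | 0.564 | 0.731 | 0.928 | 0.982 | 0.991 |

Since $\beta\kappa\to1$ as $\beta\to\infty$, the smallest safe weight is asymptotic to $1/(1-\gamma)$.

The construction gives a state many actions whose inputs are time shifts of one pulse train. At each moment, the one preferred by the online table is the one whose lag is nearly largest. Together they act as a single frozen entry. A layer of such states amplifies the pulse train by almost $\gamma(1+\kappa)$, and two further components restore its height and its timing. Part (a) is proved in Appendix C, and part (b) in Appendices D and E.

## 7 Conclusion

With a double target, asymmetric gradient tracking has an exact discount threshold in the tabular case, whereas symmetric tracking converges at every discount factor. This gives a precise form to the concern about asymmetry raised in [1].

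The results are worst-case statements. The MDP in Theorem 2(b) is large, and its sampling probabilities are far from uniform. We make no claim about neural networks. We also leave open the boundary case of Theorem 1 and the exact i.i.d. threshold for non-passive schemes.

## References

[1] B. Park, T. Lee, and D. Lee. Deep Q-learning with gradient target tracking. arXiv:2503.16700, 2025.

[2] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518:529–533, 2015.

[3] T. Lillicrap et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.

[4] H. van Hasselt, A. Guez, and D. Silver. Deep reinforcement learning with double Q-learning. *AAAI*, 2016.

[5] H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

[6] H. van Hasselt et al. Deep reinforcement learning and the deadly triad. arXiv:1812.02648, 2018.

[7] D. Lee and N. He. A unified switching system perspective and convergence analysis of Q-learning algorithms. *NeurIPS*, 2020.

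[8] B. Wille, S. Weissmann, T. Aach, S. Kassing, and L. Döring. On target update schedules in Q-learning under independent and Markovian sampling. arXiv:2612.27450, 2026.

[9] D. Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.

[10] H. Xiong, L. Zhao, Y. Liang, and W. Zhang. Finite-time analysis for double Q-learning. *NeurIPS*, 2020.

[11] W. Weng, H. Gupta, N. He, L. Ying, and R. Srikant. The mean-squared error of double Q-learning. *NeurIPS*, 2020.

[12] A. Ramaswamy and A. Linder. Do we need target networks in deep Q-learning? arXiv:2612.31470, 2026.

[13] P. Nagarajan, M. White, and M. C. Machado. Deep double Q-learning. arXiv:2507.00275, 2025.

[14] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University, 1993.

[15] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

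[16] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

## Appendix A. ODE model of a single entry

The map $F$ is Lipschitz. It is unchanged when one constant is added to $u$ and to every coordinate of $q$. It also satisfies $F(q,u+\zeta)=F(q,u)+\zeta c$, where $c=(c_j)$.

**Lemma 1.**

(a) If $q(0)\in[u_-,u_+]^m$ and the input lies in $[u_-,u_+]$, then the solution of (2) stays in $[u_-,u_+]^m$. In particular, $\kappa\le1$.

(b) For every bounded interval there are $C,\varrho>0$ such that any two solutions with inputs and initial coordinates in that interval satisfy
$$\|q(t)-\tilde q(t)\|\le Ce^{-\varrho t}+\sup|u-\tilde u|.$$

*Proof.* The difference $w=q-\tilde q$ satisfies
$$\dot w^j=c_j(u-\tilde u-w^j)+\sum_lb_{jl}(t)(w^l-w^j),$$
where $b_{jl}(t)\ge0$ is the average of $\psi_{jl}'$ between $q^l-q^j$ and $\tilde q^l-\tilde q^j$. Run a Markov chain backward in time from table $j$ at time $t$, with jump rates $b_{jl}$ and stopping rates $c_j$. Assign it the payoff $u-\tilde u$ at the time it stops. If it reaches time zero in table $l$, assign the payoff $w^l(0)$. By variation of constants, $w^j(t)$ is the expected payoff.

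Comparison with the constant solutions $u_\pm\mathbf 1$ gives (a). In the setting of (b), both solutions then stay in a fixed cube. Thus $b_{jl}$ is bounded above, and is bounded away from zero whenever $j$ tracks $l$. By Assumption 1, the chain stops within each unit of time with probability bounded away from zero. This gives (b). ∎

**Lemma 2.** Let $q_{n+1}=q_n+a_nF(q_n,u_n+\zeta_n)$, where $(q_n)$ and $(u_n)$ are bounded, $0\le a_n\to0$, $\sum a_n=\infty$, and $\sum a_n\zeta_n$ converges. Suppose that all limit points of $(u_n)$ lie in $[u_-,u_+]$. Then every limit point $q$ of $(q_n)$ satisfies
$$q\in[u_-,u_+]^m,\qquad q^A-q^B\le\kappa(u_+-u_-).$$

*Proof.* Interpolate $q_n$ and $u_n$ as step functions, giving step $n$ the duration $a_n$. Fix $\delta,T>0$. On $[t-T,t]$, the interpolation satisfies the integral form of (2) with an error that tends to zero uniformly as $t\to\infty$. By Gronwall's inequality, $q(t)$ approaches the value at time $t$ of the exact solution started from $q(t-T)$.

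For large $T$, Lemma 1(b) puts this value within $\delta$ of the solution with the same input started from $(u_--\delta)\mathbf 1$. For large $t$, the input lies in $[u_--\delta,u_++\delta]$. Apply Lemma 1(a) and Definition 1 to this last solution, and let $\delta\to0$. ∎

For a quadratic scheme we write $F(q,u)=Gq+cu$. The matrix $G$ generates the stopped chain and is Hurwitz. The density of $\tau_j$ is $f_j(t)=(e^{Gt}c)^j$. We set
$$X(t)=\mathbb P(\tau_A>t),\qquad Y(t)=\mathbb P(\tau_B>t).$$

*Proof of Proposition 1.* (a) We have $q^A(t)-q^B(t)=\int_0^t(f_A-f_B)(s)u(t-s)\,ds$. Maximizing over the input and over $t$ gives $\kappa=\int(f_A-f_B)^+$.

(b) Here $f_A(t)=e^{-t}$ and $f_B(t)/f_A(t)=\beta\int_0^te^{(1-\beta)s}ds$. This ratio increases and equals one at $t^*=\ln\beta/(\beta-1)$, with $t^*=1$ when $\beta=1$. Since $f_B=\beta(Y-X)$,
$$\kappa=Y(t^*)-X(t^*)=e^{-t^*}/\beta=\beta^{\beta/(1-\beta)}.$$

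(c) The input $u\equiv E$ gives $q^A(t)=E(1-e^{-t})$ and $q^B(t)\le t\sup\psi$. Let $E\to\infty$ and then $t\to\infty$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 2

### B.1 Convergence

Once $\alpha_k$ is small, each value produced by (1) is a convex combination of current values and the TD target. Hence the tables are almost surely bounded.

Fix an entry $i$, and let $\zeta_k$ be the TD target minus its conditional mean. The series $\sum_k\alpha_k\mathbf 1\{i_k=i\}\zeta_k$ has almost surely finite predictable quadratic variation, so it converges. Lemma 2 therefore applies along the visits to $i$.

Put
$$e_-=\min\{0,\liminf_k\min_se_s\},\qquad e_+=\max\{0,\limsup_k\max_se_s\}.$$
By Lemma 2, the limit points of $Q^*(i)-Q^j_k(i)$ lie in $[\gamma e_-,\gamma e_+]$, and $\limsup(y_i-x_i)\le\kappa\gamma(e_+-e_-)$.

The left side of (4) gives $e_-\ge\gamma e_-$, so $e_-=0$. This holds for every $\gamma<1$. The right side then gives $e_+\le\gamma(1+\kappa)e_+$. If $\gamma(1+\kappa)<1$, then $e_+=0$, which proves Theorem 1(a). ∎

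### B.2 The six-state example

**Step 1: A large lag.** Suppose that $\gamma\kappa>1-\gamma$. By Definition 1 and translation invariance, there are $E>0$ and a solution of (2) with $q(0)=-\gamma E\mathbf 1$, input in $[-\gamma E,0]$, and
$$q^A(T)-q^B(T)>(1-\gamma)E$$
at some time $T$.

We may assume that the input is piecewise constant with values in $\{-\gamma E,0\}$. Indeed, on each cell of a fine partition we can replace it by a two-valued input with the same integral. By Gronwall's inequality, this changes $q(T)$ arbitrarily little.

Set $x^\circ=-q^A(T)$, $y^\circ=-q^B(T)$ and $g=E-y^\circ$. Lemma 1(a) gives $x^\circ,y^\circ\in[0,\gamma E]$, so $g>0$ and $0<g+x^\circ<\gamma E$. Fix $\delta>0$ with
$$2\delta<\min\{g+x^\circ,\ \gamma E-g-x^\circ\}.$$

**Step 2: The MDP.** The states $(z,j)\in\{0,1\}\times\mathbb Z_3$ form two rings. The action *turn* has reward $0$ and leads to $(z,j-1)$. The action *cross* has reward $-g$ and leads to $(1-z,0)$. Thus $V^*=0$, and only turn is optimal.

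Call a turn entry *full* if $x$ and $y$ are within $\delta$ of $\gamma E$, and *empty* if they are within $\delta$ of $0$. Call a cross entry *primed* if $(x,y)$ is within $\delta$ of $(x^\circ,y^\circ)$. At a state whose cross entry is primed, (3) gives two facts:

- If turn is full, then cross is selected and $|e_s-E|\le\delta$.
- If turn is empty, then turn is selected and $|e_s|\le\delta$.

Initially, let every cross entry be primed, let each ring have one full and two empty turn entries, and let all tables be within $2E$ of $Q^*$.

**Step 3: The update order.** To *run an entry for time $t$* means to update only that entry until the accumulated step-size first reaches $t$. Its deviation from $Q^*$ then follows an Euler scheme for (2), with input $-\gamma e_{s'}$ given by its successor $s'$. All inputs used below are within $\gamma\delta$ of $-\gamma E$ or of $0$, so for small $\bar\alpha$ the deviations stay in $[-2E,2E]$.

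Choose $T_0$ with $Ce^{-\varrho T_0}\le(1-\gamma)\delta/2$ in Lemma 1(b). Choose $\bar\alpha$ so that the discretization error in each of the following operations is at most $(1-\gamma)\delta/2$. Together with the input error $\gamma\delta$, each operation ends within $\delta$ of its intended result.

*Rotation.* If turn is full at $(z,j)$, run turn at $(z,j+1)$ for time $T_0$, which fills it. Then run turn at $(z,j)$ for time $T_0$, which empties it. This uses only outputs of ring $z$.

*Priming.* By rotating ring $1-z$, we can set the output of $(1-z,0)$ near $E$ or near $0$ as often as we wish. Run a cross entry of ring $z$ with input near $-\gamma E$ for time $T_0$. Then run it through the input sequence of Step 1, pausing for rotations whenever the input changes. At the end, it is primed.

Now repeat the following cycle: prime all six cross entries one after another, and rotate each ring three times. Every entry receives infinite total step-size. Every turn entry is full infinitely often and empty infinitely often, so $Q^A_k$ has no limit. At every step, some state has a full turn entry and a primed cross entry, and so selects cross. This proves Theorem 1(b). ∎

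### B.3 Symmetric tracking

The tables are bounded as in B.1. Let $\Delta=Q^A-Q^B$, and let $a^A$ and $a^B$ be the two greedy actions at $s'$. Then
$$-\Delta(s',a^A)\le Q^B(s',a^A)-Q^A(s',a^B)\le-\Delta(s',a^B).$$
Hence $\Delta(i_k)$ moves, with step-size $(1+2\beta)\alpha_k$, toward a number of modulus at most $\gamma\|\Delta_k\|$. Lemma 2 with $m=1$ gives $\limsup\|\Delta_k\|\le\gamma\limsup\|\Delta_k\|$, so $\Delta_k\to0$.

The update of $Q^A$ is thus ordinary Q-learning with a target perturbation of size at most $(\gamma+\beta)\|\Delta_k\|\to0$. Applying Lemma 2 as in B.1 gives $\limsup\|Q^A_k-Q^*\|\le\gamma\limsup\|Q_k^A-Q^*\|$. This proves Proposition 2. ∎

## Appendix C. Passive schemes under i.i.d. sampling

### C.1 Continuous-time description

From now on the scheme is passive. Then $X(t)=e^{-t}\le Y(t)$ and
$$f_B(t)=e^{-t}\int_0^te^sf(s)\,ds\le1,$$
where $f$ is the density of the time that the chain needs to reach $A$ from $B$. This density is positive on $(0,\infty)$. Hence $f_B/f_A$ increases strictly from zero and crosses one at a unique time $t^*$. With $X^*=X(t^*)$ and $Y^*=Y(t^*)$, we have $\kappa=Y^*-X^*$.

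We describe the sampling distribution by positive *rates* $d_i$: entry $i$ has probability $d_i/D$, where $D=\sum_i d_i$. Give step $k$ the duration $\alpha_k/D$, and interpolate all quantities as step functions. Write $f^{(d)}(t)=d\,f(dt)$ for a rescaled density.

Let $\xi_i=(Q^*(i)-Q^j(i))_{j\le m}$. Its *exact response* $\bar\xi_i$ is the solution of
$$\dot{\bar\xi}_i=d_i(G\bar\xi_i+cu_i),\qquad\bar\xi_i(0)=\xi_i(0),$$
where $u_i$ is the actual random input.

**Lemma 3.** With probability one, $\xi_i(t)-\bar\xi_i(t)\to0$. Moreover, for every $\epsilon>0$ there is a constant $C$, independent of the step-sizes, such that
$$\mathbb P\Big(\sup_{i,t}\|\xi_i(t)-\bar\xi_i(t)\|>\epsilon\Big)\le C\sum_k\alpha_k^2 .$$

*Proof.* We have
$$\xi_i(t)=\xi_i(0)+\int_0^td_i(G\xi_i+cu_i)\,ds+n_i(t),$$
where $n_i$ is a martingale with increments $O(\alpha_k)$, plus an interpolation error $O(\alpha_k)$. Therefore
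$$\xi_i(t)-\bar\xi_i(t)=n_i(t)+\int_0^td_iGe^{d_iG(t-s)}n_i(s)\,ds.$$
The function $n_i$ converges almost surely, and the integrable kernel has total integral $-I$. This gives the first claim.

For the second claim, by enlarging $C$ we may assume that all step-sizes are small. The tables are then bounded by a constant that does not depend on the step-sizes. Doob's $L^2$ inequality applied to the martingale completes the proof. ∎

### C.2 Proof of Theorem 2(a)

By Theorem 1(a), only the case $\gamma(1+\kappa)=1$ remains. We know from B.1 that $e_-=0$. Suppose that $E:=e_+>0$.

Let $\tilde u_i$ be $u_i$ truncated to $[0,\gamma E]$ and extended by zero to negative times. By Lemma 3, as $t\to\infty$,
$$x_i=f_A^{(d_i)}*\tilde u_i+o(1),\qquad y_i-x_i=\kappa\gamma E-\Delta_i+o(1),$$
where, with $W_i=|f_A^{(d_i)}-f_B^{(d_i)}|$,
$$\Delta_i(t)=\int_0^{t^*/d_i}W_i(s)\,\tilde u_i(t-s)\,ds+\int_{t^*/d_i}^\infty W_i(s)\,\big(\gamma E-\tilde u_i(t-s)\big)\,ds\ge0.$$

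Let $n$ be the number of entries, and put $\ell=\min\{1/(2n),\min_it^*/d_i\}$. Suppose that $\ell\le t'-t\le1$. The time interval $t-t^*/d_i+[\ell/3,2\ell/3]$ contributes to the first integral in $\Delta_i(t)$ and to the second integral in $\Delta_i(t')$. Both weights are bounded away from zero there. Hence $\Delta_i(t)+\Delta_i(t')\ge2\delta$ for some $\delta\in(0,E)$ independent of $i,t,t'$.

Within any unit interval, the set $\{\Delta_i<\delta\}$ therefore has diameter at most $\ell$. So on at least half of every unit interval, $\Delta_i\ge\delta$ for all $i$. At these times, (4) gives $e_s\le E-\delta+o(1)$ for all $s$.

Convolving with the exponential kernels $f_A^{(d_i)}$ yields $\limsup x_i<\gamma E$ for all $i$. Then (4) gives $E<\gamma E+\kappa\gamma E=E$, a contradiction. Thus $e_+=0$, and the tables converge as in B.1. ∎

## Appendix D. An oscillating MDP

Throughout this appendix, $\gamma(1+\kappa)>1$, so in particular $\gamma>1/2$. Fix $\lambda$ with $1<\lambda<\gamma(1+\kappa)$ and an integer $L$ with $\gamma\lambda^L\ge4$. Put $M=L\lambda^L+1$.

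### D.1 Construction

We specify an action by the triple (gap, rate, destination), and set its reward to minus its gap. Every state will have an action of gap zero, so $V^*=0$ and these are the true gaps.

A *layer* is a list of $N$ states, indexed by *phases* $j=0,\dots,N-1$, together with a number called its *amplitude*. We use two kinds of layers.

- An **amplifier** placed on a layer of amplitude $E$ has amplitude $\lambda E$. Its state $j$ has a *through* action $(0,\rho,\text{state } j\text{ below})$. For every phase $j'$, it also has a *side* action $((\lambda-\gamma Y^*)E,\,1,\,\text{state } j'\text{ below})$.
- A **limiter** of amplitude $E$ has, at each state, a through action as above and a *stop* action $(E,1,\bot)$.

A **block** placed on a layer of amplitude $E$ consists of $L$ successive amplifiers followed by a limiter of amplitude $2E$. The MDP has five parts.

1. *Delay line.* State $z_l$, for $1\le l\le H$, has the single action $(0,\mu,z_{l-1})$. Here $z_0$ denotes the state $w_R$ of part 4.
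2. *Bottom layer.* This is a limiter of amplitude $E_0$. The through action of phase $j$ leads to $z_l$ with probability $\gamma^{H-l}/|J_j|$ for each $l$ in a set $J_j\subseteq\{1,\dots,H\}$, and otherwise to $\bot$.
3. *Tower.* Blocks are stacked on the bottom layer until the amplitude is $1/\gamma$. Let $p$ be phase $0$ of the top layer.
4. *Detector.* State $w_0$ has the single action $(0,\nu,p)$. State $w_l$, for $1\le l\le R$, has the two actions $(0,\rho,w_{l-1})$ and $(g_0,\nu,p)$, where $0<g_0<1$.
5. *Read-out.* State $s^\circ$ has the two actions $(0,1,p)$ and $(X^*/2,1,\bot)$.

The parameters are fixed in the following order:

- Lemma 5 fixes $N$ and a phase spacing $h$. We write $\Lambda=Nh$.
- Lemma 6 fixes $g_0$, $\nu$ and a tolerance $\sigma\le h$.
- Lemma 7 fixes $R$, $\mu$, $H$, the sets $J_j$, and $E_0$.
- Finally, the rate $\rho$ is taken large and the number $\epsilon$ below is taken small.

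In this appendix, $o(1)$ refers to the last limit. It is uniform in time and over all the trajectories and schedules defined below.

### D.2 Trajectories and waves

A *schedule* is a sequence of times $\theta_n$ and intervals $[\theta_n^-,\theta_n^+]$, $n\in\mathbb Z$, such that $\theta_{n+1}=\theta_n^++\Lambda$ and
$$\theta_n+\sigma\le\theta_n^-,\qquad\theta_n^-+\sigma\le\theta_n^+\le\theta_n+h-\sigma.\tag{5}$$
We call these intervals *ticks*. Fix a reference schedule with $\theta_0+h=0$.

An *$\epsilon$-trajectory* is a family of bounded measurable functions $x_i,y_i,e_s$ on $\mathbb R$ with the following properties, where $u_i=\gamma\sum_sP(s\mid i)e_s$.

- At all times, $|x_i-f_A^{(d_i)}*u_i|\le\epsilon$ and $|y_i-f_B^{(d_i)}*u_i|\le\epsilon$.
- The rule (3) holds at all states and times, except at $w_R$ for $t<0$.
- For $t<0$, the output $e_{w_R}$ equals $g_0$ on the reference ticks and zero elsewhere.

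**Lemma 4.** Every $\epsilon$-trajectory has the following properties.

(a) All outputs lie in $[-\epsilon/(1-\gamma),\,M/(1-\gamma)]$.

(b) For an entry of rate $\rho$, both $x_i(t)$ and $y_i(t)$ lie between the infimum and the supremum of $u_i$ on $[t-\rho^{-1/2},t]$, up to $o(1)$.

(c) The outputs of a limiter of amplitude $E$ have modulus at most $ME$. The outputs in the block placed on it have modulus at most $2ME$.

*Proof.* All gaps lie in $[0,M-1]$. Taking infima and suprema in (3) gives (a). Part (b) follows because the kernels of rate $\rho$ have mass $o(1)$ beyond $\rho^{-1/2}$.

For (c), let $\pi_j$ be the average over $l\in J_j$ of the $l$-fold convolution of $f_B^{(\mu)}$. The through action of phase $j$ in the bottom layer has input
$$\gamma^{H+1}\,\pi_j*e_{w_R}+o(1).\tag{6}$$
By (a), this convolution has a fixed modulus of continuity. By (b), the entry has $y=x+o(1)$. So the output of its state is at most $E_0+o(1)$.

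Suppose that (c) holds for a limiter of amplitude $E$. Each of the next $L$ amplifiers raises the bound by at most $\lambda^LE+\epsilon$, which leaves it below $2ME$. The next limiter has output at most $\max\{2E,2\gamma ME\}+\epsilon\le M\cdot2E$. Induction completes the proof. ∎

Given a schedule, define
$$I_j=\bigcup_n\,[\theta_n^-+t^*+jh,\ \theta_n^++\Lambda+jh].$$
We will have $h\le t^*/2$ and $\Lambda\ge2t^*+2$. The complement of $I_j$ then consists of *windows*, which start at the times $\theta_n+jh$ and have lengths in $[t^*,t^*+h]$. The intervals of $I_j$ have length at least $\Lambda/2$. Over all phases, consecutive window starts are at most $2h$ apart.

A layer *carries an $(E,\eta,\sigma')$-wave up to $T$* if its outputs satisfy
$$|e_j(t)-E\,\mathbf 1_{I_j}(t)|\le\eta E$$
for every phase $j$ and all $t\le T$ at distance more than $\sigma'$ from $\partial I_j$.

The detector *follows the schedule* on a set of times if, at every such time at distance more than $\sigma/8$ from all tick endpoints,
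$$e_{w_R}\ge g_0/2\ \text{ inside the ticks},\qquad|e_{w_R}|\le\gamma^R(M+1)\ \text{ outside the ticks}.$$

### D.3 Amplification

**Lemma 5.** There are $h$ and $N$ such that the following holds for all $\sigma,\sigma'\le h$. If a limiter carries an $(E,\sigma,\sigma')$-wave up to $T$, then the next limiter carries a $(2E,\sigma,\sigma'+o(1))$-wave up to $T$.

*Proof.* We first analyze one amplifier. Suppose that the layer below it has amplitude $E'$ and carries a wave whose two tolerances are at most $\eta$. Suppose also that $h\le\eta$ and $1/\Lambda\le\eta$. The constants in $O(\eta)$ below depend only on the scheme, $\gamma$, $\lambda$ and $M$.

Fix $t\le T$ and a side action. Let $r\ge0$ be the time since the start of the latest window of its destination phase. We claim that
$$\frac{x(t)}{\gamma E'}=\bar X(r)+O(\eta),\qquad\frac{y(t)}{\gamma E'}=\bar Y(r)+O(\eta),\tag{7}$$
where
$$\bar X(r)=1-\int_{(r-t^*)^+}^rf_A,\qquad\bar Y(r)=1-\int_{(r-t^*)^+}^rf_B .$$
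Indeed, $\bar X$ and $\bar Y$ are the responses to an input equal to one except on a single window of length $t^*$. From the start of the interval of $I_j$ that precedes the window, the normalized input differs from this one by at most $\eta$, except on a set of measure $O(\eta)$. The remaining past has kernel mass $O(1/\Lambda)$. The kernels are bounded by one, and the normalized input is bounded by $2M$ by Lemma 4(c). This proves (7).

Now $\bar X(r)=e^{-r}$ for $r\le t^*$, and $\bar X(r)=1-(e^{t^*}-1)e^{-r}$ for $r\ge t^*$. Hence $\bar X(r)-X^*$ is at least a positive constant times $\min\{|r-t^*|,1\}$. Some phase has $|r-t^*|\le2h$. For small $\eta$, any side action with the smallest $x$ therefore has $|r-t^*|=O(\eta)$. Since $\bar Y$ is Lipschitz and $\bar Y(t^*)=Y^*$, this action satisfies
$$g+x=(\lambda-\gamma\kappa+O(\eta))E',\qquad g+y=(\lambda+O(\eta))E'.$$

By the choice of $\lambda$, we have $0<\lambda-\gamma\kappa<\gamma$. Enlarge the excluded neighborhood of $\partial I_j$ by $\rho^{-1/2}$, and apply Lemma 4(b) to the through action of state $j$. There are two cases.

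- On $I_j$, the through action has $x\ge\gamma(1-\eta)E'-o(1)$. A side action is selected, and the output is $(\lambda+O(\eta))E'$.
- Off $I_j$, it has $|x|,|y|\le\gamma\eta E'+o(1)$, and it is selected.

So there are $K\ge1$ and $\bar\eta>0$ such that, for $\eta\le\bar\eta$, the amplifier carries a wave of amplitude $\lambda E'$ with relative error $K\eta$.

Choose $\eta_0$ with $K^L\eta_0\le\min\{\bar\eta,1/4\}$. Require also that, at $\eta=\eta_0$, the error in (7) is less than $\min\{X^*,1-X^*\}/4$. Choose $h\le\min\{\eta_0,t^*\}/2$, and then $N$ with $\Lambda\ge\max\{1/\eta_0,2t^*+2\}$.

Apply the one-layer argument $L$ times. On $I_j$, away from its boundary, the through action of the next limiter has $x\ge\frac34\gamma\lambda^LE-o(1)\ge3E-o(1)$. Stop is selected, and the output is $2E+o(1)$. Off $I_j$, away from its boundary, the through action is selected in every layer of the block. The output then has modulus at most $\sigma E+o(1)$. ∎

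### D.4 Detection

**Lemma 6.** There are $g_0$, $\nu$ and $\sigma$ such that the following holds for every fixed $R$. Suppose that the top layer carries a $(1/\gamma,\sigma,\sigma)$-wave up to $T$.

(a) For $0\le t\le T$ outside the intervals $(\theta_n,\theta_n+h)$, we have $|e_{w_R}(t)|\le\gamma^R(M+1)$.

(b) If $0\le\theta_n\le T-h$, there is a choice of the $n$th tick, satisfying (5), that the detector follows on $[\theta_n,\theta_n+h]$.

*Proof.* Let $\phi=\gamma Y-X$. Then $\phi(0)<0$, $\phi(\infty)=0$, and
$$\phi(t^*)=\gamma\kappa-(1-\gamma)X^*>0.$$
Since $f_B/f_A$ is strictly increasing, $\phi'=f_A-\gamma f_B$ has exactly one zero. Put $g_0=\phi(t^*)/2$. The equation $\phi=g_0$ has exactly two solutions $t_1<t_2$, and $\phi'(t_1)>0>\phi'(t_2)$.

Fix $0<\zeta<\min\{t_1,t_2-t_1\}/3$ such that $\phi'$ does not vanish on the closed $\zeta$-neighborhoods of $t_1$ and $t_2$. Outside these neighborhoods, $|\phi-g_0|$ is bounded away from zero.

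Let $q$ be the bounded solution of $\dot q=\nu(Gq+c\,\gamma e_p)$ on $\mathbb R$, and put $\Phi=\gamma q^B-q^A$. Every detector entry of rate $\nu$ has $(x,y)=(q^A,q^B)+o(1)$.

Write $S(t)=e^{Gt}\mathbf 1$. All windows and all intervals of $I_0$ have length at least $t^*$. So for $t\le T$, up to an error $O(\|S(\nu t^*)\|+\sigma+\nu\sigma)$,
$$q(t)=S(\nu(t-\theta_n))\quad\text{in the window that starts at }\theta_n,$$
$$q(t)=\mathbf 1-S(\nu(t-t'))\quad\text{in an interval of } I_0\text{ that starts at }t'.$$
We make this error as small as needed by taking $\nu$ large, with $\nu h\ge t_2+2\zeta$, and then $\sigma\le\zeta/\nu$ small.

Since $Y\ge X$, it follows that $\Phi\le g_0/2$ on $I_0$. In a window, $\Phi$ is uniformly close to $\phi(\nu(t-\theta_n))$. On $(\theta_n+\sigma,\theta_n+h]$ we have $|\gamma e_p|\le\sigma$. The ODE then shows that $\dot\Phi/\nu$ is uniformly close to $\phi'(\nu(t-\theta_n))$ almost everywhere on that interval.

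Thus, if $\theta_n+h\le T$, the function $\Phi$ crosses $g_0$ exactly twice in $[\theta_n,\theta_n+h]$. The crossings lie within $\zeta/\nu$ of $\theta_n+t_1/\nu$ and $\theta_n+t_2/\nu$, so they define a tick satisfying (5). At distance more than $\sigma/8$ from the crossings, $|\Phi-g_0|$ is at least a fixed positive constant. At the times in (a), $\Phi$ is below $g_0$ by a fixed positive constant.

The function $q$ is Lipschitz, and its coordinates lie in $[-o(1),M]$. Lemma 4(b) and induction on $l$ give the following two cases.

- Where $\Phi<g_0$ with a fixed margin, $e_{w_l}=\gamma^lq^B+o(1)$. Indeed, the zero-gap action of $w_l$ has $x\le\gamma q^B+o(1)$, which is below $g_0+q^A$ by a fixed margin.
- Where $\Phi>g_0$ with a fixed margin, $e_{w_l}=g_0+q^B+o(1)$ for $l\ge1$. Indeed, the zero-gap action has $x\ge\gamma q^B-o(1)$, which exceeds $g_0+q^A$ by a fixed margin.

Taking $l=R$ proves both claims. ∎

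### D.5 Regeneration

**Lemma 7.** There are $R$, $\mu$, $H$, $J_j$ and $E_0$ such that the following holds. If the detector follows a schedule on $(-\infty,T]$, then the bottom layer carries an $(E_0,\sigma,\sigma/2+o(1))$-wave up to $T+t^*/2$.

*Proof.* Let $U_j=[t^*+jh,\Lambda+jh]$, so that $I_j$ is the Minkowski sum of the ticks and $U_j$. Define
$$J_j=\{l\in\mathbb N:\ l\,\mathbb E[\tau_B]/\mu\in U_j\},\qquad H=\max\bigcup_jJ_j.$$
For $l\in J_j$, the $l$-fold convolution of $f_B^{(\mu)}$ has mean $l\,\mathbb E[\tau_B]/\mu$ and variance $O(1/\mu)$. As $\mu\to\infty$, the distribution function of $\pi_j$ therefore converges uniformly to that of the uniform law on $U_j$.

Put $c_0=g_0\sigma/(16\Lambda)$. Let $t\le T+t^*/2$ be at distance more than $\sigma/2$ from $\partial I_j$. Every $s$ within $\sigma/4$ of $U_j$ satisfies $t-s\le T$.

*Case 1: $t\in I_j$.* There is a subinterval of $U_j$ of length $\sigma/4$ on which $t-s$ lies in a tick, more than $\sigma/8$ from its endpoints. For large $\mu$, this subinterval has $\pi_j$-mass at least $\sigma/(8\Lambda)$. With Lemma 4(a), this gives $(\pi_j*e_{w_R})(t)\ge c_0-o(1)$.

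*Case 2: $t\notin I_j$.* If $s$ is within $\sigma/4$ of $U_j$, then $t-s$ is more than $\sigma/4$ from every tick. The remaining $\pi_j$-mass tends to zero as $\mu\to\infty$. By Lemma 4(a), we can choose $R$ and $\mu$ so that $|(\pi_j*e_{w_R})(t)|\le\sigma c_0/8$.

Choose $E_0\in[\gamma^{H+1}c_0/4,\ \gamma^{H+1}c_0/2]$ such that $1/(\gamma E_0)$ is a power of two. By (6), the through input is at least $2E_0-o(1)$ in Case 1. In Case 2 it has modulus at most $\sigma E_0/2+o(1)$. Lemma 4(b) and (3) now give the claim. ∎

### D.6 Persistence

**Lemma 8.** For large $\rho$ and small $\epsilon$, in every $\epsilon$-trajectory the state $s^\circ$ selects its suboptimal action at all times. Moreover, the deficit $x$ of its optimal action has no limit.

*Proof.* Lemma 7 and repeated use of Lemma 5 give the following implication.

> (∗) If the detector follows a schedule up to $T$, then the top layer carries a $(1/\gamma,\sigma,\sigma)$-wave up to $T+t^*/2$.

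Suppose that the detector follows a schedule up to $\theta_n+h$. For $n=0$, this holds by the definition of a trajectory. By (∗) and Lemma 6(a), we can advance in steps of at most $t^*/2$ until the detector follows the schedule up to $\theta_{n+1}$.

One more use of (∗) gives the wave up to $\theta_{n+1}+h$. Replace tick $n+1$ by the one supplied by Lemma 6(b), and continue the schedule in any admissible way. The detector follows the new schedule up to $\theta_{n+1}+h$.

By induction, the detector follows a single schedule at all times, and the top layer carries its wave at all times. The optimal action of $s^\circ$ then satisfies (7) with $\gamma E'=1$ and $\eta=\eta_0$. Its deficit always exceeds $3X^*/4$, so the action of gap $X^*/2$ is selected. Finally, $r$ takes each of the values $0$ and $t^*$ at arbitrarily late times. Since $\bar X(0)-\bar X(t^*)=1-X^*$, the deficit has no limit. ∎

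## Appendix E. Proof of Theorem 2(b)

**Step 1: Initial tables.** Fix the MDP and the number $\epsilon$ of Lemma 8. On $(-\infty,0)$, prescribe $e_{w_R}$ by the reference schedule. With this output given, the remaining dependencies among the states are acyclic. We can therefore define all other signals on $(-\infty,0)$ successively, using exact convolutions and (3) with a fixed tie-breaking rule. We call these signals the *history*. Initialize the tables by
$$\xi_i(0)=\xi_i^0:=\int_0^\infty d_ie^{d_iGs}c\,u_i(-s)\,ds.$$

**Step 2: The random run.** By Lemma 3, with probability at least $1-C\sum\alpha_k^2$, every entry stays within $\epsilon$ of its exact response. On this event, the history followed by the run is an $\epsilon$-trajectory. Lemma 8 proves the claim for all passive schemes.

**Step 3: Zero tables for Double AGT2.** Zero tables correspond to $\xi_i(0)=-g_i\mathbf 1$. We add states whose short transients move this vector close to $\xi_i^0$.

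For each original entry $i$, add two states, each with a single action leading to $\bot$. Give these actions rates $\Gamma$ and $2\Gamma$, and rewards $b_{i1}$ and $b_{i2}$. Let $i$ lead to each new state with probability $\omega/2$, and multiply its other transition probabilities by $1-\omega$. Subtract $\gamma\omega(b_{i1}+b_{i2})/2$ from its reward. The values $Q^*$ of the original entries are unchanged.

From zero tables, the exact outputs of the new states are $b_{i1}Y(\Gamma t)$ and $b_{i2}Y(2\Gamma t)$. Put
$$\chi(t)=-\int_t^{2t}Y(s)\,ds,\qquad\text{so that}\qquad\chi'(t)=Y(t)-2Y(2t).$$
Let $u_i$ still denote the input computed from the original transitions. For any numbers $a_{i1},a_{i2}$, we can choose the rewards so that, up to the error in Lemma 3, the new input of $i$ is $(1-\omega)u_i+\varphi_i$, where
$$\varphi_i(t)=a_{i1}\Gamma\,Y(\Gamma t)+a_{i2}\Gamma^2\chi'(\Gamma t).$$

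Integration by parts shows that the response to $\varphi_i$ is
$$a_{i2}d_i\Gamma\chi(\Gamma t)\,c+\int_0^te^{d_iG(t-s)}\big[a_{i1}d_i\Gamma Y(\Gamma s)\,c+a_{i2}d_i^2\Gamma\chi(\Gamma s)\,Gc\big]ds.\tag{8}$$
The functions $Y$ and $\chi$ decay exponentially. At time $t_0=\Gamma^{-1/2}$, the vector (8) therefore tends, as $\Gamma\to\infty$, to
$$a_{i1}d_i\Big(\int_0^\infty Y\Big)c+a_{i2}d_i^2\Big(\int_0^\infty\chi\Big)Gc.$$
Both integrals are nonzero, and the vectors $c=(1,0)^\top$ and $Gc=(-1,\beta)^\top$ are independent. Choose $a_{i1}$ and $a_{i2}$ so that this limit equals $\xi_i^0+g_i\mathbf 1$.

The first term of (8) has no $B$ coordinate, so the $B$ coordinate of (8) is bounded uniformly in $t$ and $\Gamma$. Work on the event of Lemma 3, with a tolerance at most one. Over the original entries we then have $\sup|y|\le C'+\gamma(\max g+\sup|y|)$, with $C'$ independent of $\Gamma$ and $\omega$. Hence the $u_i$ are bounded independently of $\Gamma$ and $\omega$.

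It follows that the inputs $u_i$ contribute $O(t_0)$ to the response on $[0,t_0]$, and that the factor $1-\omega$ changes the response by $O(\omega)$ at all times. In addition, $\sup_{t\ge t_0}|\varphi_i(t)|\to0$ as $\Gamma\to\infty$.

Choose $\omega$ small and $\Gamma$ large, and apply Lemma 3 to the enlarged MDP with a small tolerance. With probability at least $1-C\sum\alpha_k^2$, the history followed by the run from time $t_0$ onward is an $\epsilon$-trajectory of the original MDP. Lemma 8 completes the proof. ∎
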